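# A Short Rate Analysis of Coupled Distributed Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that minimize the average of their cost functions over a network while learning an unknown parameter of those costs. For a coupled stochastic approximation algorithm, Yang and Lei stated the mean-squared error bound
$$\mathcal O\Big(\frac1{nk}\Big)+\mathcal O\Big(\frac{1}{\sqrt n(1-\rho_w)}\Big)\frac1{k^{1.5}}+\mathcal O\Big(\frac1{(1-\rho_w)^2}\Big)\frac1{k^2},$$
where $k$ counts iterations and $1-\rho_w$ is the spectral gap. We give a short, self-contained proof. The three terms are the expansion of one square, and the unsquared bound follows from a single induction, applied first to the parameter and then to the decision variable. The explicit coefficient of $1/(nk)$ printed in their theorem is false in general, because it omits the learning noise. We give a counterexample and prove the theorem with a corrected coefficient, which equals the printed one when the minimizer does not move with the parameter. The other two terms and the transient time are obtained as stated, under weaker hypotheses.

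## 1. Introduction

In distributed optimization, agents with private costs seek a common minimizer by exchanging estimates with their neighbors. When the costs contain an unknown parameter, the agents can learn it while they optimize. Yang and Lei [1] studied how the network affects the convergence rate of such a scheme. This paper gives an elementary proof of their main theorem and repairs its leading coefficient.

### 1.1. Problem Formulation

The computational problem and the learning problem are
$$\min_{x\in\mathbb R^p} f(x,\theta_*)=\frac1n\sum_{i=1}^n f_i(x,\theta_*),\qquad \theta_*=\arg\min_{\theta\in\mathbb R^q}\frac1n\sum_{i=1}^n h_i(\theta).\tag{1}$$
Agent $i$ can sample gradients of $f_i$ and $h_i$ only, and keeps estimates $x_i(k),\theta_i(k)$ of the solutions $x_*,\theta_*$. Initial errors and heterogeneity are measured by
$$A_1=\sum_i\|x_i(0)-x_*\|^2,\qquad A_2=\sum_i\|\theta_i(0)-\theta_*\|^2,$$
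$$B_1=\sum_i\|\nabla_xf_i(x_*,\theta_*)\|^2,\qquad B_2=\sum_i\|\nabla h_i(\theta_*)\|^2.$$
With the constants of Section 2, put
$$S=A_1+A_2+B_1+B_2+n,\qquad \bar M_x=\sigma_x^2+\frac{3M_xB_1}{n},\qquad \bar M_\theta=\sigma_\theta^2+\frac{3M_\theta B_2}{n}.\tag{2}$$
For stepsize parameters $\beta>2$ and $K$, and with $t=k+K$, Theorem 4.1 of [1] asserts that after an initial period
$$\frac1n\sum_i\mathbb E\|x_i(k)-x_*\|^2\le\frac{\beta^2\bar M_x}{(2\beta-1)\mu_x^2\,nt}+\mathcal O\Big(\frac{S}{n\sqrt n(1-\rho_w)}\Big)\frac1{t^{1.5}}+\mathcal O\Big(\frac S{n(1-\rho_w)^2}\Big)\frac1{t^2}.\tag{3}$$

### 1.2. Prior Work

*Optimization with learning.* Jiang and Shanbhag [2] analyzed a centralized coupled scheme and obtained the optimal rate for strongly convex problems. They treat $\nabla_xf(x_*,\theta)-\nabla_xf(x_*,\theta_*)$ as a bias, as we do. Kannan, Nedić and Shanbhag [3] proved almost sure convergence of a distributed scheme.

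*Distributed stochastic gradient descent.* Without an unknown parameter, a bound of the form (3) is due to Pu, Olshevsky and Paschalidis [4]. Their survey [5] sketches the argument and refers to [4] for the main estimates. They bound first the iterates, then the consensus error, and then the error of the network average. Both [1] and this paper keep that order.

*Root-mean-square recursions.* Dalalyan and Karagulyan [6, Lemma 1] and Larsson and Michelusi [7] solve constant-coefficient recursions for the root-mean-square error. In [7] the resulting bound is the root of a quadratic, as our leading coefficient will be. The analysis of diminishing stepsizes by comparison with a trial rate goes back to Chung [8]. See [9] for a general version that exploits convexity.

### 1.3. Gaps and Motivation

The only argument we know for (3) is that of [1]. It uses nine lemmas and a corollary, and imports the analysis of the learning iterates from [4]. It solves the recursion for the average twice: once for a crude rate, and again with that rate substituted into the cross terms. Each pass requires estimates of products and weighted sums.

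There is also an error. The bound on "Term 1" in [1, Appendix C] amounts to
$$\|\bar x-\alpha\nabla_xf(\bar x,\bar\theta)-x_*\|\le(1-\alpha\mu_x)\|\bar x-x_*\|.$$
At $\bar x=x_*$ this forces $\nabla_xf(x_*,\bar\theta)=0$, which the assumptions do not imply. Section 5 shows that (3) itself fails, so a correct proof must change its first coefficient.

### 1.4. Outline and Contributions

(1) We bound the root-mean-square error by the sum of two terms, in one pass. Squaring gives the three-term bound. The proof needs no crude rate, no unrolled products or sums, and no result from the literature.

(2) We correct the leading coefficient. The new one is still independent of the network. It is the printed one whenever $\nabla_xf(x_*,\theta)=0$ for all $\theta$, and on our counterexample it is within a factor of two of the exact value.

(3) The bound holds for every $k\ge0$, every $\beta>1$ and every integer $K\ge1$. Strong convexity of $f_i$ in $\theta$, assumed in [1], is not needed.

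Section 2 gives the algorithm and assumptions. Section 3 states three auxiliary estimates, proved in the appendices. Section 4 proves the main results, Section 5 gives the counterexample, and Section 6 concludes.

**Notation.** For random matrices $\mathbf z,\mathbf z'$ with $n$ rows $z_i^T,z_i'^T$, let
$$\langle\mathbf z,\mathbf z'\rangle=\frac1n\sum_i\mathbb E[z_i^Tz_i'],\qquad|\mathbf z|=\langle\mathbf z,\mathbf z\rangle^{1/2}.$$
Write $\bar z=\frac1n\sum_iz_i$, $\bar{\mathbf z}=\mathbf 1\bar z^T$ and $\mathbf z^\perp=\mathbf z-\bar{\mathbf z}$. Then
$$|\mathbf z|^2=|\bar{\mathbf z}|^2+|\mathbf z^\perp|^2,\qquad|\bar{\mathbf z}|^2=\mathbb E\|\bar z\|^2.\tag{4}$$

## 2. Algorithm and Assumptions

### 2.1. Algorithm Set Up

The Coupled Distributed Stochastic Approximation (CDSA) algorithm of [1] starts from deterministic points. At step $k$, agent $j$ draws stochastic gradients $g_j(k)$ and $\phi_j(k)$, and the agents update
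$$x_i(k+1)=\sum_jw_{ij}\big(x_j(k)-\alpha_kg_j(k)\big),\qquad\theta_i(k+1)=\sum_jw_{ij}\big(\theta_j(k)-\gamma_k\phi_j(k)\big).\tag{5}$$
For an integer $K\ge1$, the stepsizes are
$$\alpha_k=\frac{\beta_x}{\mu_x(k+K)},\qquad\gamma_k=\frac{\beta_\theta}{\nu_\theta(k+K)},\qquad\beta_x,\beta_\theta>1.\tag{6}$$
The policy of [1] is the case $\beta_x=\beta_\theta=\beta>2$, with a particular $K$ determined by the problem constants. There $\gamma_k$ is written with a constant $\mu_\theta$, which the analysis uses as the strong convexity modulus $\nu_\theta$ of $h_i$. Remark 2 treats the reading in which the two differ.

### 2.2. Assumptions

**Assumption 1 (Functions).** Each $f_i(\cdot,\theta)$ is $\mu_x$-strongly convex, and $\nabla_xf_i$ is $L_x$-Lipschitz in $x$ and $L_\theta$-Lipschitz in $\theta$. Each $h_i$ is $\nu_\theta$-strongly convex with $C_\theta$-Lipschitz gradient.

**Assumption 2 (Noise).** Given the history $\mathcal F(k)$ of the iterates, different agents sample independently. The conditional means of $g_i(k)$ and $\phi_i(k)$ are $\nabla_xf_i(x_i(k),\theta_i(k))$ and $\nabla h_i(\theta_i(k))$. Their conditional mean-squared deviations from these means are at most
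$$\sigma_x^2+M_x\|\nabla_xf_i(x_i(k),\theta_i(k))\|^2\qquad\text{and}\qquad\sigma_\theta^2+M_\theta\|\nabla h_i(\theta_i(k))\|^2,$$
respectively, where $\sigma_x,\sigma_\theta,M_x,M_\theta>0$.

**Assumption 3 (Network).** The matrix $W=[w_{ij}]$ is doubly stochastic, and the spectral norm $\rho_w$ of $W-\mathbf 1\mathbf 1^T/n$ is less than $1$.

Since $(W\mathbf z)^\perp=(W-\mathbf 1\mathbf 1^T/n)\mathbf z^\perp$, Assumption 3 and (4) give
$$\overline{W\mathbf z}=\bar{\mathbf z},\qquad|(W\mathbf z)^\perp|\le\rho_w|\mathbf z^\perp|,\qquad|W\mathbf z|\le|\mathbf z|.\tag{7}$$
We measure the coupling between the two problems by
$$\kappa_x=\sup_{\theta\ne\theta_*}\frac{\|\nabla_xf(x_*,\theta)\|}{\|\theta-\theta_*\|}\le L_\theta.\tag{8}$$

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $\beta_x,\beta_\theta,K$ and the constants in Assumptions 1 and 2. In particular, it does not depend on $n$, $W$, $k$ or $S$. We abbreviate
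$$R=\sqrt{S/n},\qquad H=\frac R{1-\rho_w},\qquad\text{so that}\quad1\le R\le H.$$

## 3. Auxiliary Results

Index time by $t=k+K$. Each half of (5) has the form
$$\mathbf z_{t+1}=W\Big(\mathbf z_t-\frac\beta{\mu t}\mathbf g_t\Big),\qquad t\ge K,\tag{9}$$
where row $i$ of $\mathbf g_t$ has conditional mean $G_i(z_{i,t},y_{i,t})$ for an input sequence $\mathbf y_t$:

| | Learning | Computation |
|---|---|---|
| $z_{i,t}$ | $\theta_i(k)-\theta_*$ | $x_i(k)-x_*$ |
| $y_{i,t}$ | $0$ | $\theta_i(k)-\theta_*$ |
| $G_i(z,y)$ | $\nabla h_i(\theta_*+z)$ | $\nabla_xf_i(x_*+z,\theta_*+y)$ |
| $\beta,\ \mu,\ L,\ \kappa$ | $\beta_\theta,\ \nu_\theta,\ C_\theta,\ 0$ | $\beta_x,\ \mu_x,\ \max\{L_x,L_\theta\},\ \kappa_x$ |
| $\sigma,\ M,\ \bar M$ | $\sigma_\theta,\ M_\theta,\ \bar M_\theta$ | $\sigma_x,\ M_x,\ \bar M_x$ |

In both cases $G_i$ is $L$-Lipschitz in each argument. With $G=\frac1n\sum_iG_i$, we also have
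$$z^TG_i(z,y)\ge\mu\|z\|^2+z^TG_i(0,y),\qquad\|G(0,y)\|\le\kappa\|y\|.\tag{10}$$

Say that $\mathbf y$ *has rate coefficient* $c$ if $0\le c\le CR$ and, for all $t\ge K$,
$$|\mathbf y_t|\le CR,\qquad|\mathbf y_t^\perp|\le\frac{CH}t,\qquad|\bar{\mathbf y}_t|\le\frac c{\sqrt{nt}}+\frac{CH}t.\tag{11}$$
Lemmas 1–5 assume (11) for the input. They show that the output $\mathbf z$ then obeys the same three bounds with a new coefficient. Its total, consensus and optimization errors are
$$e_t=|\mathbf z_t|,\qquad v_t=|\mathbf z_t^\perp|,\qquad u_t=|\bar{\mathbf z}_t|.$$
Note that $e_t^2=u_t^2+v_t^2$ and $e_K\le R$.

### 3.1. Preliminary Bound

The first lemma bounds the stochastic gradient and its average. Its proof is in Appendix A.

**Lemma 1.** *For $t\ge K$,*
$$|\mathbf g_t|\le C(R+e_t),\qquad|\bar{\mathbf g}_t|^2\le\frac{\bar M}n+C\big(e_t^2+|\mathbf y_t|^2\big).$$

### 3.2. Supporting Lemma

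Strong convexity enters only through the next lemma, proved in Appendix B. The term $\kappa|\bar{\mathbf y}_t|$ is the one missing from [1].

**Lemma 2.** *For $t\ge K$,*
$$\langle\mathbf z_t,\mathbf g_t\rangle\ge\frac\mu2e_t^2-CR^2,\qquad\langle\bar{\mathbf z}_t,\bar{\mathbf g}_t\rangle\ge\mu u_t^2-\big(\kappa|\bar{\mathbf y}_t|+Lv_t+L|\mathbf y_t^\perp|\big)u_t.$$

### 3.3. Uniform Bound

The first inequalities of Lemmas 1 and 2 keep the iterates bounded, as Appendix C shows.

**Lemma 3.** *For $t\ge K$, $e_t\le CR$.*

## 4. Main Results

We first establish the decay of $v_t$ and $u_t$. The rate estimate and the transient time then follow directly.

### 4.1. Sublinear Convergence

**Lemma 4.** *For $t\ge K$, $v_t\le CH/t$.*

*Proof.* Lemmas 1 and 3 give $|\mathbf g_t|\le CR$, so (7) gives $v_{t+1}\le\rho_wv_t+CR/t$. Multiplying by $t+1$ and using $v_t\le e_t\le CR$, we get
$$(t+1)v_{t+1}\le\rho_w\,tv_t+CR.$$
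Hence $tv_t\le Kv_K+CR/(1-\rho_w)\le CH$. ∎

The next lemma is the main step.

**Lemma 5.** *Define*
$$P=\frac{2\beta\kappa c}{(2\beta-1)\mu},\qquad Q=\frac{\beta^2\bar M}{(2\beta-1)\mu^2},\qquad a=\frac{P+\sqrt{P^2+4Q}}2.$$
*Then $u_t\le a/\sqrt{nt}+CH/t$ for $t\ge K$, and $\mathbf z$ has rate coefficient $a$.*

*Proof.* Averaging (9) removes $W$, so
$$u_{t+1}^2=u_t^2-\frac{2\beta}{\mu t}\langle\bar{\mathbf z}_t,\bar{\mathbf g}_t\rangle+\frac{\beta^2}{\mu^2t^2}|\bar{\mathbf g}_t|^2.$$
By (11) and Lemmas 3 and 4, we have $u_t^2\le CHu_t$ and $v_t^2+|\mathbf y_t|^2\le CH^2/t$. Lemma 1 therefore gives the first bound below, while Lemmas 2 and 4 and (11) give the second:
$$|\bar{\mathbf g}_t|^2\le\frac{\bar M}n+CH\Big(u_t+\frac Ht\Big),\qquad\langle\bar{\mathbf z}_t,\bar{\mathbf g}_t\rangle\ge\mu u_t^2-\Big(\frac{\kappa c}{\sqrt{nt}}+\frac{CH}t\Big)u_t.$$
Thus, for a fixed constant $C_1$,
$$u_{t+1}^2\le\Big(1-\frac{2\beta}t\Big)u_t^2+\frac{2\beta-1}t\Big(\frac{Pu_t}{\sqrt{nt}}+\frac Q{nt}\Big)+\frac{C_1H}{t^2}\Big(u_t+\frac Ht\Big).\tag{12}$$

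We show by induction that
$$u_t\le\psi(t):=\frac a{\sqrt{nt}}+\frac{\Lambda H}t.$$
Let $t_1=\max\{K,\lceil2\beta\rceil\}$. By Lemma 3, we can choose a constant $\Lambda\ge\max\{1,C_1/(\beta-1)\}$ so that the claim holds for $K\le t\le t_1$.

Suppose it holds at some $t\ge t_1$. The right side of (12) is nondecreasing in $u_t\ge0$, so we may replace $u_t$ by $\psi=\psi(t)$. Since $Q=a(a-P)$ and $a\ge P$, we have $Q/(nt)\le(a-P)\psi/\sqrt{nt}$. Also $H/t\le\psi$. Therefore
$$\begin{aligned}u_{t+1}^2&\le\psi^2+\frac\psi t\Big(-2\beta\psi+\frac{(2\beta-1)a}{\sqrt{nt}}+\frac{2C_1H}t\Big)\\&=\psi^2-\frac\psi t\Big(\frac a{\sqrt{nt}}+\frac{2(\beta\Lambda-C_1)H}t\Big)\\&\le\psi(t)^2+2\psi(t)\psi'(t)\\&\le\psi(t+1)^2.\end{aligned}$$
The third line uses $\beta\Lambda-C_1\ge\Lambda$. The last holds because $\psi^2$, a nonnegative combination of $t^{-1}$, $t^{-3/2}$ and $t^{-2}$, is convex. This completes the induction.

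Finally, $a\le P+\sqrt Q\le CR$. Together with Lemmas 3 and 4, this gives (11) for $\mathbf z$ with coefficient $a$. ∎

### 4.2. Rate Estimate

Define the following numbers, none of which depends on $W$ or on the initial points:
$$Q_x=\frac{\beta_x^2\bar M_x}{(2\beta_x-1)\mu_x^2},\qquad Q_\theta=\frac{\beta_\theta^2\bar M_\theta}{(2\beta_\theta-1)\nu_\theta^2},$$
$$P_x=\frac{2\beta_x\kappa_x\sqrt{Q_\theta}}{(2\beta_x-1)\mu_x},\qquad a_x=\frac{P_x+\sqrt{P_x^2+4Q_x}}2.$$

**Theorem 1.** *Under Assumptions 1–3, the iterates (5) with stepsizes (6) satisfy, for every $k\ge0$ and $t=k+K$,*
$$\frac1n\sum_i\mathbb E\|x_i(k)-x_*\|^2\le\frac{a_x^2}{nt}+\frac{CS}{n\sqrt n(1-\rho_w)}\,\frac1{t^{1.5}}+\frac{CS}{n(1-\rho_w)^2}\,\frac1{t^2}.\tag{13}$$
*Moreover, $a_x^2\le2Q_x+P_x^2$. If $\kappa_x=0$, then $a_x^2=Q_x$ and (13) is exactly (3).*

*Proof.* The input of the learning recursion is zero, so it satisfies (11) with $c=0$. By Lemma 5, the learning error has rate coefficient $\sqrt{Q_\theta}$. This error is the input of the computational recursion. By Lemma 5 again, the computational error has rate coefficient $a_x\le CR$. Hence
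$$\Big(\frac1n\sum_i\mathbb E\|x_i(k)-x_*\|^2\Big)^{1/2}\le u_t+v_t\le\frac{a_x}{\sqrt{nt}}+\frac{CR}{(1-\rho_w)t}.\tag{14}$$
Squaring, and using $a_x\le CR$ in the cross term and $R^2=S/n$, gives (13). The last two claims follow from $a_x^2=P_xa_x+Q_x$ and $P_xa_x\le(P_x^2+a_x^2)/2$. ∎

**Remark 1.** When $A_1,A_2,B_1,B_2$ are $\mathcal O(n)$, as in [1, Remark 2], both $R$ and $a_x$ are $\mathcal O(1)$. Then (13) is the bound displayed in the abstract, whatever the value of $\kappa_x$.

### 4.3. Transient Time

The transient time in [1, Theorem 4.2] holds without correction.

**Theorem 2.** *In the setting of Theorem 1, let $S=\mathcal O(n)$. For $k\ge K_T:=n/(1-\rho_w)^2$,*
$$\frac1n\sum_i\mathbb E\|x_i(k)-x_*\|^2\le\frac{\beta_x^2\bar M_x}{(2\beta_x-1)\mu_x^2\,nk}\,\mathcal O(1).$$

*Proof.* For such $k$ we have $(1-\rho_w)t\ge\sqrt{nt}$, so the right side of (14) is at most $CR/\sqrt{nk}$. Square, and use $R=\mathcal O(1)$ and $\bar M_x\ge\sigma_x^2>0$. ∎

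## 5. Counterexample

We now show that the coefficient $Q_x$ printed in (3) cannot be kept in general. Take $p=q=1$ and
$$f_i(x,\theta)=\tfrac12(x+\theta)^2,\qquad h_i(\theta)=\tfrac12\theta^2.$$
Let $g_i=x_i+\theta_i+\xi_i$ and $\phi_i=\theta_i+\zeta_i$, where all noises are independent centered Gaussians, with variances $\sigma_x^2$ and $\sigma_\theta^2$ respectively. The assumptions of [1] hold, with every convexity and Lipschitz constant equal to $1$. Also $x_*=\theta_*=0$, $B_1=B_2=0$ and $\kappa_x=1$. Fix any $n$ and any $W$ satisfying Assumption 3, and use the stepsizes of [1], so that $\beta_x=\beta_\theta=\beta>2$.

**Proposition 1.** *In this example,*
$$\lim_{k\to\infty}nt\cdot\frac1n\sum_i\mathbb E\,x_i(k)^2=\frac{\beta^2\sigma_x^2}{2\beta-1}+\frac{2\beta^4\sigma_\theta^2}{(2\beta-1)^3}=Q_x+\frac{P_x^2}2.$$

*Proof.* By Lemma 4, the consensus error does not contribute to the limit. With $\eta=\beta/t$, the averages evolve by
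$$\bar x^+=(1-\eta)\bar x-\eta\bar\theta-\eta\bar\xi,\qquad\bar\theta^+=(1-\eta)\bar\theta-\eta\bar\zeta.$$
Hence $Z_t=n\mathbb E\bar\theta^2$, $Y_t=-n\mathbb E[\bar x\bar\theta]$ and $X_t=n\mathbb E\bar x^2$ satisfy
$$\begin{aligned}Z_{t+1}&=(1-\eta)^2Z_t+\eta^2\sigma_\theta^2,\\Y_{t+1}&=(1-\eta)^2Y_t+\eta(1-\eta)Z_t,\\X_{t+1}&=(1-\eta)^2X_t+2\eta(1-\eta)Y_t+\eta^2(Z_t+\sigma_x^2).\end{aligned}$$

We use a form of Chung's lemma [8]: if $s_{t+1}=(1-\eta)^2s_t+(\ell+o(1))/t^2$, then $ts_t\to\ell/(2\beta-1)$. To see this, put $d_t=ts_t-\ell/(2\beta-1)$. Then
$$d_{t+1}=\Big(1-\frac{2\beta-1+o(1)}t\Big)d_t+o(1/t).$$
So $t|d_{t+1}|\le(t-1)|d_t|+o(1)$ for large $t$, and summing gives $d_t\to0$.

Applying this to the three recursions in turn yields
$$tZ_t\to Q_\theta,\qquad tY_t\to\frac{\beta Q_\theta}{2\beta-1},\qquad tX_t\to Q_x+\frac{2\beta^2Q_\theta}{(2\beta-1)^2},$$
which is the stated limit. ∎

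Inequality (3) would bound this limit by $Q_x$. For $\beta=3$ and $\sigma_x=\sigma_\theta=1$, the limit is $3.096$ while $Q_x=1.8$. Since $\sigma_\theta$ is arbitrary, no coefficient that ignores the learning noise can be valid. By Theorem 1, our coefficient $a_x^2$ is at most twice the exact limit.

**Remark 2.** If $\mu_\theta$ in the stepsize of [1] is read as distinct from $\nu_\theta$, then $\beta_\theta=\beta\nu_\theta/\mu_\theta$, and Theorem 1 applies whenever this exceeds $1$. That threshold cannot be lowered. In the example, take $0<\beta_\theta<1$, $K\ge\beta_x$, $x_i(0)=1$ and $\theta_i(0)=-1$. Induction gives
$$\mathbb E\bar x(k)\ge-\mathbb E\bar\theta(k)=\prod_{j=K}^{t-1}\Big(1-\frac{\beta_\theta}j\Big).$$
The mean-squared error is therefore at least a constant times $t^{-2\beta_\theta}$, uniformly in $n$. With $W=\mathbf 1\mathbf 1^T/n$ and $n\to\infty$, a bound of the form (13) would make it $\mathcal O(t^{-2})$.

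## 6. Conclusions

The three-term rate of CDSA is the square of the two-term estimate (14). That estimate holds because the bounds (11) pass from the input of a distributed stochastic gradient recursion to its output. The network enters only the higher-order terms, and the transient time is $\mathcal O(n/(1-\rho_w)^2)$, as Yang and Lei stated. The learning noise, however, contributes to the leading term.

## References

[1] Y. Yang, J. Lei, Rate analysis of coupled distributed stochastic approximation for misspecified optimization, arXiv:2404.13669 (2024). Statement numbers refer to this arXiv text.

[2] H. Jiang, U. V. Shanbhag, On the solution of stochastic optimization and variational problems in imperfect information regimes, arXiv:1402.1457.

[3] A. Kannan, A. Nedić, U. V. Shanbhag, Distributed stochastic optimization under imperfect information, arXiv:1509.03925.

[4] S. Pu, A. Olshevsky, I. Ch. Paschalidis, A sharp estimate on the transient time of distributed stochastic gradient descent, arXiv:1906.02702.

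[5] S. Pu, A. Olshevsky, I. Ch. Paschalidis, Asymptotic network independence in distributed stochastic optimization for machine learning, arXiv:1906.12345.

[6] A. S. Dalalyan, A. Karagulyan, User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient, arXiv:1710.00095.

[7] E. G. Larsson, N. Michelusi, Unified analysis of decentralized gradient descent: a contraction mapping framework, arXiv:2503.14353.

[8] K. L. Chung, On a stochastic approximation method, Ann. Math. Statist. 25 (1954) 463–483.

[9] L. Jiang, X. Li, A. Milzarek, J. Qiu, A generalized version of Chung's lemma and its applications, arXiv:2406.05637.

## Appendix A. Proof of Lemma 1

Drop the index $t$. Let $\mathbf m$ and $\mathbf b$ have rows $G_i(z_i,y_i)$ and $G_i(0,0)$. Then
$$\bar{\mathbf b}=0,\qquad|\mathbf b|\le R,\qquad\bar M=\sigma^2+3M|\mathbf b|^2\le CR^2,\qquad|\mathbf m-\mathbf b|\le Le+L|\mathbf y|.$$
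By Assumption 2,
$$|\mathbf g-\mathbf m|^2\le\sigma^2+M|\mathbf m|^2\le\bar M+3ML^2\big(e^2+|\mathbf y|^2\big).$$
The triangle inequality and $|\mathbf y|\le CR$ give the first claim. By induction on $t$, it also shows that all second moments are finite.

The rows of $\mathbf g-\mathbf m$ are conditionally centered and independent, so
$$|\bar{\mathbf g}|^2=|\bar{\mathbf m}|^2+\frac1n|\mathbf g-\mathbf m|^2.$$
Since $|\bar{\mathbf m}|=|\bar{\mathbf m}-\bar{\mathbf b}|\le|\mathbf m-\mathbf b|$, the second claim follows. ∎

## Appendix B. Proof of Lemma 2

By unbiasedness, we may replace $\mathbf g$ by $\mathbf m$ in both inner products. The matrix with rows $G_i(0,y_i)$ has norm at most $|\mathbf b|+L|\mathbf y|\le CR$. So (10) and the Cauchy–Schwarz inequality give
$$\langle\mathbf z,\mathbf m\rangle\ge\mu e^2-CRe\ge\frac\mu2e^2-CR^2.$$

Next let $\mathbf m'$ have rows $G_i(\bar z,\bar y)$. Averaging (10) over $i$ gives $\bar z^TG(\bar z,\bar y)\ge\mu\|\bar z\|^2-\kappa\|\bar y\|\|\bar z\|$, and hence
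$$\langle\bar{\mathbf z},\overline{\mathbf m'}\rangle\ge\mu u^2-\kappa|\bar{\mathbf y}|\,u.$$
Also $|\bar{\mathbf m}-\overline{\mathbf m'}|\le|\mathbf m-\mathbf m'|\le Lv+L|\mathbf y^\perp|$. One more use of Cauchy–Schwarz gives the second claim. ∎

## Appendix C. Proof of Lemma 3

By (7) and the first inequalities of Lemmas 1 and 2, there is a constant $C_0$ with
$$e_{t+1}^2\le\Big|\mathbf z_t-\frac\beta{\mu t}\mathbf g_t\Big|^2\le\Big(1-\frac\beta t+\frac{C_0}{t^2}\Big)e_t^2+\frac{C_0R^2}t.$$
For $t\ge t_0:=C_0/(\beta-1)$, this gives
$$e_{t+1}^2\le\Big(1-\frac1t\Big)e_t^2+\frac{C_0R^2}t\le\max\{e_t^2,\,C_0R^2\}.$$
There are at most $t_0$ earlier steps, and each multiplies $e_t^2+R^2$ by at most $1+C_0$. Since $e_K\le R$, we conclude that $e_t\le CR$ for all $t\ge K$. ∎
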